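# SECOND ORDER CONDITIONS FOR CONSTRAINED MINIMA WHEN THE GRADIENTS ARE ONLY LIPSCHITZ

Claude

*Autonomous unpublished manuscript*

**Abstract.** McCormick's second order necessary condition for a constrained local minimum assumes continuous second derivatives. Its standard extension to functions with *Lipschitz gradients* chooses a generalized Hessian separately for each direction. We prove that, for any given Lagrange multipliers, a *single* limit of Hessians of the Lagrangian is nonnegative on any prescribed elliptic cone of directions tangent to feasible arcs that preserve complementary slackness. Under McCormick's constraint qualifications this gives his conclusion with one matrix. If the active gradients are independent and at most two active inequalities have zero multipliers, one matrix serves for the whole critical cone. Here "two" cannot be replaced by "three," nor "Lipschitz" by "Hölder," and the elliptic cones are the only closed convex cones on which one matrix always suffices. We also find the strongest necessary condition expressible through the generalized Hessian when every critical direction is tangent to such an arc.

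**1. Introduction.** The classical second order test asks that one matrix be nonnegative on a set of directions. Many functions used in optimization, such as squared distances to convex sets, have Lipschitz gradients but may lack second derivatives at the point of interest. We ask how much of the test survives for them.

PROBLEM M. Minimize $f(x)$ over $x\in R^n$ subject to
$$g_i(x)\ge0,\quad i=1,\dots,m,\qquad h_j(x)=0,\quad j=1,\dots,p.$$

Let $x^*$ be feasible. A star on a function denotes evaluation at $x^*$. Vectors $u,w$ are *multipliers* if the Lagrangian $L=f-\sum u_ig_i+\sum w_jh_j$ satisfies
$$\nabla L^*=0,\qquad u_i\ge0,\qquad u_ig_i^*=0,\quad i=1,\dots,m.\tag{1}$$
Put $B^*=\{i\mid g_i^*=0\}$ and $D^*=\{i\mid u_i>0\}$. The *critical cone* $C^*$ consists of the vectors $y$ with
$$y^T\nabla g_i^*\ge0\ \ (i\in B^*),\qquad y^T\nabla g_i^*=0\ \ (i\in D^*),\qquad y^T\nabla h_j^*=0\ \ (\text{all }j).$$
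Its largest subspace $N^*$ is obtained by requiring equality throughout. A symmetric matrix $A$ is *nonnegative on* $K$ if $y^TAy\ge0$ for all $y\in K$.

THEOREM 1 (McCormick) [1, Theorem 4]. *Let the problem functions be of class $C^2$, and let the first and second order constraint qualifications hold at a local minimum $x^*$. Then there are multipliers for which $\nabla^2L^*$ is nonnegative on $N^*$.*

The qualifications are recalled in §2. For $C^2$ functions they have since been weakened, and variants have been found that permit $C^*$ in place of $N^*$; see [2], [3], [4]. Our concern is with the smoothness hypothesis.

A function $F$ is of class $C^{1,1}$ if $\nabla F$ is locally Lipschitz. By Rademacher's theorem the derivative $\nabla^2F$ of $\nabla F$ then exists almost everywhere. A *limiting Hessian* at $x$ is a limit of matrices $\nabla^2F(x^k)$ with $x^k\to x$. The limiting Hessians form a nonempty compact set, whose convex hull is the *generalized Hessian* $\partial^2F(x)$.

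THEOREM 2 (Hiriart-Urruty, Strodiot and Nguyen) [5]. *Let the problem functions be of class $C^{1,1}$, and let $x^*$ be a local minimum with multipliers $u,w$. For each $y$ tangent at $x^*$ to the set of feasible points satisfying $g_i=0$, $i\in D^*$, there is an $A\in\partial^2L(x^*)$ with $y^TAy\ge0$.*

The matrix depends on $y$. The later conditions based on generalized second derivatives, for instance those of [6], [7] and [8], also treat one direction at a time. This loses information.

*Example* 1. Minimize $(x_1^3-3x_1x_2^2)/|x|-2|x|^2$ subject to $x_1\ge0$, $x_2\ge0$.

Here and below, such quotients are given the value zero at the origin. The origin is a strict *maximum* in this example, yet it passes the test of Theorem 2 with strict inequality for every $y\neq0$.

One would like to choose $A$ before $y$. Without constraints this is possible, as a direct consequence of the maximum principles of Bony [9] and Jensen [10]. Ioffe and Penot [11] developed a related calculus of limiting subhessians, with applications to optimization. With constraints there is an obstacle.

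*Example* 2. Minimize
$$\frac{x_1^8+x_2^8+x_3^8}{|x|^6}-0.999\,|x|^2+3(x_1x_2+x_1x_3+x_2x_3)$$
subject to $x_1\ge0$, $x_2\ge0$, $x_3\ge0$.

Now the origin is a strict minimum, but no member of the generalized Hessian is nonnegative on the critical cone.

We determine exactly the closed convex cones on which one matrix suffices. After two lemmas in §2, the necessary conditions are proved in §3. They contain Theorem 1; what they add to the later literature concerns functions that are not of class $C^2$. In §4 it is shown that the class of cones cannot be enlarged, and a best possible condition is given for the remaining ones. The assertions about Examples 1 and 2 are verified in §5.

**2. Attainable directions.** From now on the problem functions are of class $C^{1,1}$ near $x^*$, unless otherwise stated.

The *first order constraint qualification* requires that every nonzero direction satisfying the linearized active constraints be tangent to a feasible differentiable arc. At a local minimum it guarantees multipliers [12], [1, Theorem 3]. The *second order constraint qualification* requires that every nonzero $y\in N^*$ be tangent to a twice differentiable arc on which all active constraints vanish. We need less than this.

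*Attainable direction.* Given multipliers, a vector $y$ is *attainable* if for all small $\theta\ge0$ there are feasible points
$$\alpha(\theta)=x^*+\theta y+o(\theta)\quad\text{with}\quad g_i[\alpha(\theta)]=0,\quad i\in D^*.$$

Under the second order qualification every $y\in N^*$ is attainable. Under the "reformulated McCormick" condition [4, Definition 2.1], every $y\in C^*$ is attainable.

Throughout we write
$$F(x)=L(x^*+x)-L(x^*),$$
and $\Lambda$ is a Lipschitz constant for $\nabla F$ near $0$. By (1), $|\nabla F(x)|\le\Lambda|x|$ and $|F(x)|\le\Lambda|x|^2$ there.

LEMMA 1. *Let $x^*$ be a local minimum with multipliers $u,w$, and let $K$ be a closed cone of attainable directions. For every $\epsilon>0$ there are $r_0,\delta>0$ such that*
$$F(x)\ge-\epsilon|x|^2\quad\text{whenever}\quad|x|\le r_0,\quad\operatorname{dist}(x,K)\le\delta|x|.$$

*Proof.* Otherwise there are points $x^k$ with $\theta_k=|x^k|\to0$, $x^k/\theta_k\to y\in K$, and $F(x^k)<-\epsilon\theta_k^2$. Let $\alpha$ correspond to $y$, and put $z^k=\alpha(\theta_k)-x^*$. Then $F(z^k)=f[\alpha(\theta_k)]-f^*\ge0$ for large $k$. Also $|x^k-z^k|=o(\theta_k)$, and $\nabla F=O(\theta_k)$ on the segment joining these points. Hence $F(x^k)\ge-o(\theta_k^2)$, a contradiction. ∎

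The next lemma is the Aleksandrov type estimate underlying [9] and [10]. Its short proof is included for completeness.

LEMMA 2. *Let $\nabla G$ be Lipschitz with constant $\Lambda_1$ on the closed ball $U$ of center $a$ and radius $\rho$. Suppose $G\ge G(a)+\epsilon\rho^2$ on the boundary of $U$, where $\epsilon>0$. Then $\nabla^2G$ exists and is positive semidefinite on a subset of $U$ of measure at least $(\epsilon/\Lambda_1)^n\operatorname{vol}U$.*

*Proof.* Let $E$ be the set of interior points of $U$ at which the tangent plane of $G$ lies below $G$ on all of $U$. If $|v|<\epsilon\rho$, then $G(x)-v^T(x-a)$ attains its minimum over $U$ at an interior point. That point belongs to $E$, and $\nabla G=v$ there. Thus $\nabla G(E)$ contains an open ball of radius $\epsilon\rho$, and so
$$\epsilon^n\operatorname{vol}U\le\Lambda_1^n\operatorname{vol}E.$$
At almost every point of $E$ the Hessian exists, and the supporting plane makes it positive semidefinite. ∎

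We shall also use the following remark. If $G$ is of class $C^{1,1}$ and $\nabla^2G(x)$ exists, the divergence theorem shows that it is the limit of the averages of $\nabla^2G$ over small balls about $x$. Therefore a closed convex set that contains $\nabla^2G$ almost everywhere in an open set contains $\partial^2G(x)$ at every point of that open set.

**3. Second order necessary conditions.** The following cones will be used.

*Elliptic cone.* A cone is *elliptic* if it is a subspace, or if it has the form
$$K=\{y\in V\mid |Py|\le c^Ty\},\tag{2}$$
where $V$ is a subspace, $P$ is a matrix, $c$ is a vector, and the inequality is strict for some $y\in V$.

Modulo its largest subspace, (2) is a cone over an ellipsoid. Every cone of the form $\{y\in V\mid a^Ty\ge0,\ b^Ty\ge0\}$ is elliptic. Indeed, if both inequalities can hold strictly, take $c=a+b$ and $P=(a-b)^T$. If they cannot, one of the two forms vanishes on the cone, which is then a subspace or half of one ($P=0$). It follows that a polyhedral cone is elliptic exactly when its dimension exceeds that of its largest subspace by at most two.

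THEOREM 3 (Second order necessary conditions). *Let the problem functions be of class $C^{1,1}$, let $x^*$ be a local minimum with multipliers $u,w$, and let $K$ be an elliptic cone of attainable directions. Then $L$ has a limiting Hessian $A$ at $x^*$ such that*
$$y^TAy\ge0\quad\text{for all }y\in K.\tag{3}$$
*More precisely, for every $\epsilon>0$ there is a $\kappa>0$ such that, in every sufficiently small ball about $x^*$, the points $x$ at which $\nabla^2L(x)$ exists and*
$$y^T\nabla^2L(x)\,y\ge-\epsilon|y|^2\quad\text{for all }y\in K\tag{4}$$
*occupy at least the fraction $\kappa$ of the volume.*

The proof subtracts from $F$ a multiple of a quadratic form that describes the cone, as in the S-lemma [13]. The multiple is found by examining a quotient, a device familiar from Phragmén–Lindelöf theorems in cones; see, for example, [14].

*Proof.* The case $K=\{0\}$ is trivial. A nonzero subspace may be replaced by half of itself, since (3) and (4) are even in $y$. So let $K$ have the form (2). It suffices to prove the last assertion with $8\epsilon$ in place of $\epsilon$.

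(i) Let $\Pi$ be the orthogonal projection on $V^\perp$. For $t>0$ put
$$\psi(x)=(c^Tx)^2-|Px|^2-t|\Pi x|^2,\qquad\Omega=\{x\mid c^Tx>0,\ \psi(x)>0\}.$$
Then $\Omega$ is a nonempty open cone, and $\psi\ge0$ on $K$. As $t\to\infty$, every limit of unit vectors taken from these cones belongs to $K$. By Lemma 1 we may therefore fix $t$ and $r_0$ so that $F_1(x)=F(x)+2\epsilon|x|^2$ satisfies
$$\epsilon|x|^2\le F_1(x)\le(\Lambda+2\epsilon)|x|^2\quad\text{for }x\in\Omega,\ |x|\le r_0.\tag{5}$$

At these points define $R(x)=F_1(x)/\psi(x)>0$. Fix a unit vector $e\in\Omega$, and let $T=(\Lambda+2\epsilon)/\psi(e)$. Then $R(re)\le T$ for $0<r\le r_0$.

If $R(x)\le T$, then (5) gives $\psi(x)\ge\epsilon|x|^2/T$, so $x/|x|$ lies in a fixed compact subset of $\Omega$. Hence there is a $\sigma\in(0,\frac12]$ such that, for all these $x$, the closed ball $U(x)$ of center $x$ and radius $\sigma|x|$ lies in $\Omega$. On $U(x)$ we have $\psi\le4|c|^2|x|^2$. Put $\eta=\epsilon\sigma^2/(4|c|^2)$, and fix an integer $J>T/\eta$.

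(ii) Let $0<r\le r_0$, and start from $x^0=2^{-J}re$. If $U(x^k)$ contains a point at which $R<R(x^k)-\eta$, call that point $x^{k+1}$; otherwise stop.

Each step multiplies the norm by a factor between $\frac12$ and $2$. Thus, as long as $k<J$, the ball $U(x^k)$ lies in $\Omega\cap\{|x|\le r\}$, where $R$ is defined and positive. Since $R(x^0)\le T<J\eta$, the process stops after fewer than $J$ steps. The last point $a$ satisfies
$$4^{-J}r\le|a|\le r/2,\qquad R\ge R(a)-\eta\ \text{ on }U(a).\tag{6}$$

(iii) Put $\tau=R(a)\in(0,T]$, $\rho=\sigma|a|$, and
$$G(x)=F_1(x)-\tau\psi(x)+2\epsilon|x-a|^2.$$
Then $G(a)=0$. By (6), on $U(a)$,
$$F_1-\tau\psi\ge-\eta\psi\ge-4\eta|c|^2|a|^2=-\epsilon\rho^2.$$
So $G\ge\epsilon\rho^2$ on the boundary of $U(a)$. The gradient of $G$ is Lipschitz with constant $\Lambda_1=\Lambda+8\epsilon+T\|\nabla^2\psi\|$, which does not depend on $r$. By Lemma 2 and (6), the matrix
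$$\nabla^2G(x)=\nabla^2F(x)+8\epsilon I-\tau\nabla^2\psi$$
is positive semidefinite on at least the fraction $\kappa=(\epsilon\sigma4^{-J}/\Lambda_1)^n$ of the ball $|x|\le r$. At each such point, and for all $y\in K$,
$$y^T\nabla^2F(x)\,y\ge2\tau\psi(y)-8\epsilon|y|^2\ge-8\epsilon|y|^2.$$

(iv) Finally, choose points tending to $x^*$ at which (4) holds with $\epsilon\to0$. Their Hessians are bounded, and any limit point of them satisfies (3). ∎

Since (4) holds on sets of positive measure, the points in (iv) can be chosen where all the problem functions have Hessians. Passing to a subsequence gives $A=A_f-\sum u_iA_{g_i}+\sum w_jA_{h_j}$, where the terms are limits of the individual Hessians along one sequence.

THEOREM 4 (Conditions under constraint qualifications). *Let the problem functions be of class $C^{1,1}$, and let $x^*$ be a local minimum.*

(a) *If the first and second order constraint qualifications hold, then multipliers exist. For every choice of them, some limiting Hessian of $L$ at $x^*$ is nonnegative on $N^*$.*

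(b) *If multipliers are given, every $y\in C^*$ is attainable, and $\dim C^*\le\dim N^*+2$, then some limiting Hessian is nonnegative on $C^*$.*

(c) *Suppose the vectors $\nabla g_i^*$, $i\in B^*$, and $\nabla h_j^*$, $j=1,\dots,p$, are linearly independent. Then multipliers exist and every $y\in C^*$ is attainable. Let $k$ be the number of indices in $B^*\setminus D^*$. If $k\le2$, some limiting Hessian is nonnegative on $C^*$. If $k\ge3$, some limiting Hessian is nonnegative on the cone*
$$\Big\{y\in C^*\ \Big|\ \sqrt{k-1}\,|z|\le\sum z_i\Big\},\qquad z=(y^T\nabla g_i^*)_{i\in B^*\setminus D^*},\tag{7}$$
*which has the same dimension as $C^*$.*

*Proof.* For (a) and (b), apply Theorem 3 to $N^*$ and to $C^*$, respectively.

For (c), complete the active constraint functions by affine functions to a map $\Phi$ into $R^n$ with $\Phi(x^*)=0$ and nonsingular derivative $\Phi'(x^*)$. Along the arc
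$$\alpha(\theta)=\Phi^{-1}(\theta\,\Phi'(x^*)y)$$
each active constraint equals $\theta$ times its derivative in the direction $y$. This proves the first order qualification and the attainability of every $y\in C^*$. Since $\dim C^*\le\dim N^*+k$, part (b) applies when $k\le2$.

Let $k\ge3$. If some $z_l<0$, then $\sum z_i<\sum_{i\ne l}z_i\le\sqrt{k-1}\,|z|$. Thus the inequality in (7) already forces $z\ge0$. It is strict at $z=(1,\dots,1)$, a value that occurs by linear independence. So (7) has the form (2), with $V$ defined by the equations in the definition of $C^*$, and it has interior points in $V$. Theorem 3 applies. ∎

For $C^2$ functions the only limiting Hessian is $\nabla^2L^*$, so (a) contains Theorem 1. The next example shows that the Lipschitz condition in Theorem 3 cannot be relaxed to any Hölder condition with exponent less than one.

*Example* 3. Let $1<\gamma<2$. Put $\phi_0(\theta)=\cos\gamma(\theta-\pi/4)$ for $|\theta-\pi/4|\le\pi$, and extend it with period $2\pi$. At the junction its derivative jumps by $2\gamma\sin\gamma\pi<0$. Hence $\phi_0''+\gamma^2\phi_0\le0$ as a distribution.

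Let $\delta=\frac12\cos(\gamma\pi/4)$, and let $\phi$ be a sufficiently close mollification of $\phi_0-\delta$. Then $\phi>0$ on $[0,\pi/2]$, and $\phi''+\gamma^2\phi\le-\gamma^2\delta$ everywhere. In polar coordinates, minimize $f=r^\gamma\phi(\theta)$ subject to $x_1\ge0$, $x_2\ge0$.

The gradient of $f$ is Hölder continuous with exponent $\gamma-1$. The origin is the minimum, the multipliers are zero, and the quadrant is an elliptic cone of attainable directions. But
$$\operatorname{tr}\nabla^2f\le-\gamma^2\delta\,r^{\gamma-2}\to-\infty\quad\text{as }r\to0.$$
So, whatever $\epsilon$ is, (4) fails for a coordinate direction at every nonzero point near the origin.

**4. Converse theorems.** We first show that Theorem 3 holds for no other closed convex cone.

We use John's theorem [15] in the following form. If the unit ball is the ellipsoid of least volume containing a convex body $Q$, then there are unit vectors $b_k\in Q$ and numbers $t_k>0$ such that
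$$\sum t_kb_k=0,\qquad\sum t_kb_kb_k^T=I.$$

THEOREM 5 (Characterization of elliptic cones). *Let $K\subset R^n$ be a closed convex cone that is not elliptic. Then there is a function $f$ of class $C^{1,1}$, positively homogeneous of degree two and positive on $K\setminus\{0\}$, such that no member of $\partial^2f(0)$ is nonnegative on $K$.*

When $K$ is polyhedral, minimizing this $f$ over $K$ is an instance of Problem M with linear constraints. With zero multipliers, $C^*=K$ and every critical direction is attainable.

*Proof.* (i) Write $K$ as the orthogonal sum of a subspace and a pointed cone $K_0$, and let $\Pi$ be the orthogonal projection on the span of $K_0$. The cone $K_0$ is not elliptic, so its dimension is at least three. If $f_0$ has the required properties for $K_0$ in its span, then $f_0(\Pi x)+|x-\Pi x|^2$ has them for $K$. We may thus assume that $K$ is pointed, that it has interior points, and that $n\ge3$.

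The statement is invariant under linear changes of variables. Write $x=(x',x_n)$. We may arrange that $K$ is generated by $Q\times\{(n-1)^{-1/2}\}$, where the convex body $Q\subset R^{n-1}$ has the unit ball as its enclosing ellipsoid of least volume.

Taking traces in John's theorem gives $\sum t_k=n-1$. Hence the vectors $y_k=(b_k,(n-1)^{-1/2})\in K$ satisfy $\sum t_ky_ky_k^T=I$. Consequently
$$\operatorname{tr}A\ge0\quad\text{for every }A\text{ that is nonnegative on }K.\tag{8}$$

Let $S$ be the unit sphere, and put
$$\Gamma=K\cap S,\qquad q(x)=(n-1)x_n^2-|x'|^2,\qquad W=\{s\in S\mid s_n>n^{-1/2}\}.$$
The polynomial $q$ is harmonic. It is positive on the cap $W$ and zero on its rim $\partial W$, and $\Gamma$ lies in the closure of $W$. The closed set $\Sigma=\Gamma\cap\partial W$ is a proper subset of $\partial W$; otherwise $Q$ would be the ball and $K$ would be elliptic. Therefore $S\setminus\Sigma$ is connected.

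(ii) For smooth $\phi$ on $S$, the function $f(x)=|x|^2\phi(x/|x|)$ is of class $C^{1,1}$. For $x\neq0$,
$$\operatorname{tr}\nabla^2f(x)=(\mathcal D\phi)(x/|x|),\qquad\mathcal D=\Delta_S+2n,$$
where $\Delta_S$ is the Laplacian of the sphere. It suffices to find $\phi$ with
$$\mathcal D\phi<0\ \text{ on }S,\qquad\phi>0\ \text{ on }\Gamma.\tag{9}$$
Indeed, every member of $\partial^2f(0)$ then has negative trace, and (8) applies.

Suppose that (9) has no solution. The pairs $(-\mathcal D\phi,\phi|_\Gamma)$ form a subspace of $C(S)\times C(\Gamma)$ that misses the open cone of pairs of positive functions. By the Hahn–Banach and Riesz theorems there are finite nonnegative measures $\nu$ on $S$ and $\mu$ on $\Gamma$, not both zero, such that
$$\int_S\mathcal D\phi\,d\nu=\int_\Gamma\phi\,d\mu\quad\text{for all smooth }\phi.\tag{10}$$

(iii) Take $\phi=q$ in (10). Since $\mathcal Dq=0$, the measure $\mu$ is concentrated on $\Sigma$. Thus $\mathcal D\nu=0$ on $S\setminus\Sigma$ in the sense of distributions. By elliptic regularity, $\nu$ is given there by a nonnegative real analytic function, which we also call $\nu$.

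The closed hemisphere $H=\{s_n\le0\}$ does not meet $\Sigma$. The function $\chi=-s_n$ satisfies $\Delta_S\chi=-(n-1)\chi$. On $\partial H$ it vanishes and has outer normal derivative $-1$. Green's formula gives
$$-(n+1)\int_H\chi\nu=\int_H(\chi\,\Delta_S\nu-\nu\,\Delta_S\chi)=\int_{\partial H}\nu\ \ge0.$$
Hence $\nu=0$ on $H$. By analyticity and connectedness, $\nu=0$ on $S\setminus\Sigma$.

Both measures are now concentrated on $\partial W$. There $q^2=0$, while $\mathcal D(q^2)=2|\nabla_Sq|^2>0$. Taking $\phi=q^2$ in (10) gives $\nu=0$, and taking $\phi=1$ then gives $\mu=0$. This is a contradiction. ∎

On a general critical cone the quadratic form must therefore be replaced by something else. Call $\varphi$ a *second order model* of $L$ at $x^*$ if it is of class $C^{1,1}$ on $R^n$, is positively homogeneous of degree two, and satisfies
$$\nabla^2\varphi(x)\in\partial^2L(x^*)\quad\text{for almost every }x.$$
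The class of models depends only on the set $\partial^2L(x^*)$. It includes the forms $\frac12x^TAx$ with $A\in\partial^2L(x^*)$.

THEOREM 6 (A best possible condition). *Let the problem functions be of class $C^{1,1}$, and let $x^*$ be a feasible point with multipliers $u,w$.*

(a) *If $x^*$ is a local minimum, then some second order model is nonnegative at every attainable direction.*

(b) *If some second order model is nonnegative on $C^*$, then $f$ can be replaced by a function of class $C^{1,1}$ for which $x^*$ is a strict local minimum, without changing $f^*$, $\nabla f^*$ or $\partial^2L(x^*)$.*

*Proof.* Write $\mathcal A=\partial^2L(x^*)=\partial^2F(0)$. By definition, the distance from $\nabla^2F(x)$ to $\mathcal A$ tends to zero as $x\to0$.

(a) Put
$$\varphi_k(x)=\frac1k\int_k^{2k}e^{2s}F(e^{-s}x)\,ds.$$
On any ball these functions are defined for large $k$. They vanish at $0$ together with their gradients, and the gradients are Lipschitz with constant $\Lambda$. So a subsequence converges, with its gradients and uniformly on bounded sets, to a function $\varphi$ of class $C^{1,1}$.

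For fixed $t$ and $x$, shifting the interval of integration gives $e^{2t}\varphi_k(e^{-t}x)-\varphi_k(x)=O(1/k)$. Hence $\varphi$ is positively homogeneous of degree two. If $y$ is attainable, Lemma 1 applied to its ray gives $\varphi(y)\ge0$.

Let $X$ be symmetric, and let $\beta=\max_{A\in\mathcal A}\operatorname{tr}XA$. On each ball, $\operatorname{tr}(X\nabla^2\varphi_k)\le\beta+o(1)$ as distributions. Thus $\operatorname{tr}(X\nabla^2\varphi)\le\beta$ almost everywhere. Using a countable dense set of matrices $X$, we obtain $\nabla^2\varphi\in\mathcal A$ almost everywhere.

(b) Let $\varphi$ be the model. We claim that, for feasible $x^*+x$,
$$\varphi(x)+\sum u_ig_i(x^*+x)\ge-o(|x|^2).\tag{11}$$
Otherwise the left side is at most $-\epsilon|x^k|^2$ along a sequence of such nonzero points $x^k\to0$ with $x^k/|x^k|\to y$. Then $\varphi(y)\le-\epsilon$, and $0\le\sum u_ig_i(x^*+x^k)=O(|x^k|^2)$. The latter relation and feasibility give $y\in C^*$, a contradiction.

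Choose numbers $\omega_k\ge0$ tending to zero so that, for large $k$, the left side of (11) is at least $-\omega_k|x|^2$ at feasible points with $|x|\le2^{-k}$. Let $b\ge0$ be a smooth function that equals $1$ for $\frac12\le|x|\le1$ and is supported in $\frac14<|x|<2$. Summing here and below over large $k$, put
$$\zeta(x)=|x|^2\sum_k(\omega_k+2^{-k})\,b(2^kx).$$
This function is of class $C^2$, and it vanishes at $0$ with its first and second derivatives. For feasible $x^*+x$ near $x^*$,
$$\varphi(x)+\zeta(x)+\sum u_ig_i(x^*+x)\ge|x|^3.\tag{12}$$

It remains to restore the whole set $\mathcal A$. We do so by inserting small copies of $F$ with logarithmic cutoffs. Fix a unit vector $e$, and let $a_k=2^{-k}e$. Let $\chi$ be a smooth function with values in $[0,1]$ that equals $1$ on $(-\infty,-2]$ and $0$ on $[-1,\infty)$. Define
$$\chi_k(z)=\chi\big(k^{-1}\log(4^k|z|)\big),\qquad\chi_k(0)=1,$$
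$$R_k(z)=F(z)-\varphi(a_k+z)+\varphi(a_k)+z^T\nabla\varphi(a_k),$$
$$\tilde F(x)=\varphi(x)+\zeta(x)+\sum_k(\chi_kR_k)(x-a_k).$$
The terms of the last sum are supported in the disjoint balls $|x-a_k|<4^{-k}$. Uniformly in $k$,
$$R_k=O(|z|^2),\quad\nabla R_k=O(|z|),\quad\nabla\chi_k=O\Big(\frac1{k|z|}\Big),\quad\nabla^2\chi_k=O\Big(\frac1{k|z|^2}\Big).$$
Hence the sum is $O(|x|^4)$, the function $\tilde F$ is of class $C^{1,1}$, and $\tilde F$ and $\nabla\tilde F$ vanish at $0$.

Almost everywhere in the $k$th ball,
$$\nabla^2\tilde F(x)=(1-\chi_k)\nabla^2\varphi(x)+\chi_k\nabla^2F(x-a_k)+o(1)\quad\text{as }k\to\infty,$$
where $\chi_k$ is evaluated at $x-a_k$. Outside the balls, $\tilde F=\varphi+\zeta$. The convexity of $\mathcal A$ and the remark at the end of §2 give $\partial^2\tilde F(0)\subset\mathcal A$.

Near $a_k$, the function $\tilde F$ differs from $F(x-a_k)+\zeta(x)$ by an affine function. So if $A$ is a limiting Hessian of $F$ at $0$, then $A+\nabla^2\zeta(a_k)$ is one of $\tilde F$ at $a_k$. Letting $k\to\infty$ shows that $A$ is a limiting Hessian of $\tilde F$ at $0$. Thus $\partial^2\tilde F(0)=\mathcal A$.

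Take as the new objective
$$\tilde f(x)=f^*+\tilde F(x-x^*)+\sum u_ig_i(x)-\sum w_jh_j(x).$$
By (1) it has the same value and gradient at $x^*$ as $f$. Its Lagrangian is $f^*+\tilde F(x-x^*)$, whose generalized Hessian at $x^*$ is $\mathcal A$. By (12), $\tilde f(x^*+x)-f^*\ge|x|^3-O(|x|^4)$ at feasible points, so $x^*$ is a strict local minimum. ∎

Thus, when all critical directions are attainable, no necessary condition that uses only the constraints, $f^*$, $\nabla f^*$ and the set $\partial^2L(x^*)$ for the given multipliers can improve on (a). If $C^*$ is also elliptic, the same is true of (3) with $K=C^*$, since (b) applies to $\varphi(x)=\frac12x^TAx$.

**5. Examples.** In both examples of §1 the constraint gradients are independent and $\nabla f(0)=0$. So the multipliers vanish, $L=f$, and $C^*$ is the nonnegative orthant.

In Example 1, $f=r^2\phi(\theta)$ with $\phi=\cos3\theta-2<0$. In the radial and tangential frame its Hessian is
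$$\begin{bmatrix}2\phi&\phi'\\ \phi'&2\phi+\phi''\end{bmatrix}.$$
On the rays $\theta=\pi/3,\ \pi,\ 5\pi/3$ this is $\operatorname{diag}(-6,3)$. Every unit vector $y$ makes an angle of at most $\pi/6$ with one of the three tangential lines. The corresponding limiting Hessian satisfies
$$y^TAy\ge3\cdot\tfrac34-6\cdot\tfrac14>0,$$
so Theorem 2 does not exclude the origin. But the trace of the Hessian is $-8-5\cos3\theta\le-3$. Every limiting Hessian therefore has a negative diagonal entry, and Theorem 4(c), with $k=2$, excludes the origin.

In Example 2, let $|x|=1$, and put $s_i=x_i^2$ and $E=s_1s_2+s_1s_3+s_2s_3$. Convexity of the cube on $[0,\infty)$, with weights $s_i$, gives
$$\sum s_i^4\ge\Big(\sum s_i^2\Big)^3=(1-2E)^3\ge1-6E.$$
If $x\ge0$, then $0\le x_ix_j\le\frac12$ for $i\ne j$, so $6E\le3(x_1x_2+x_1x_3+x_2x_3)$. By homogeneity $f(x)\ge0.001|x|^2$ on the orthant, and the origin is a strict minimum.

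On the other hand, $56s^2-66s^3\le56^3/(3\cdot99^2)<5.98$ for $s\ge0$. Therefore
$$\operatorname{tr}\nabla^2f=\sum s_i(56s_i^2-66s_i^3)-5.994<-0.01.$$
Every member of $\partial^2f(0)$ has a negative diagonal entry, so none is nonnegative on $C^*$. With three zero multipliers, one matrix still serves for the cone (7), but it need not serve for the whole critical cone.
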